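# Finitely Many Bins Suffice for Return-Based Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Return-based abstraction merges state-action pairs whose returns have the same histogram over $K$ bins. Existing guarantees for this discretization are additive, so they say nothing about two return distributions that are less than a bin apart. We show that the error is in fact multiplicative. Fix a discount factor, a finite reward set and the number $n$ of state-action pairs. For all positions of the bins outside a set of Hausdorff dimension zero, binning preserves every Wasserstein distance between return distributions up to a factor $1\pm O(K^{-1+\eta})$, for any $\eta>0$ and uniformly over dynamics and policies. One finite $K$ therefore gives the exact abstraction for all of them. Exactness also holds for the standard bins, outside a zero-dimensional set of discount factors. For discount $p/q$ and integer rewards, $O(q^n)$ bins separate any two distinct return distributions, and this order is optimal.

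## 1 Introduction

Reinforcement learning (RL) becomes easier when an agent can treat many state-action pairs as one. Liu et al. (2021) use returns to decide which pairs to merge. They cut the range of the return into $K$ equal bins, and their $Z^\pi$-irrelevance abstraction merges pairs with the same histogram under a policy $\pi$. Their algorithm Z-learning recovers it from contrastive labels. They prove that the abstraction represents $Q^\pi$ to within one bin width. They also observe that its size $N_{\pi,K}$ is at most $N_{\pi,\infty}$, the number of distinct return distributions.

In this paper, we ask whether the limit $K\to\infty$ is needed at all. *Is there one finite $K$ with $N_{\pi,K}=N_{\pi,\infty}$ for every policy and every choice of transition probabilities?*

For a single policy in a single environment, a large enough $K$ clearly works. But $K$ must be chosen before either is known. As the probabilities vary, two return distributions can come arbitrarily close without being equal, and they typically have infinite support. An additive error bound cannot keep them apart.

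We show that the discretization errors of two nearby return distributions almost cancel. What remains is a small fraction of their distance, however small that distance is. The reason is that return distributions depend analytically on finitely many probabilities.

We make three contributions.

- We prove a relative error bound $O(K^{-1+\eta})$ for all bin positions outside a zero-dimensional set, and for the categorical projection at every position. The exponent $1$ is optimal (Theorem 4.1).
- For the bins of Liu et al., we show that every large $K$ gives the exact abstraction, unless the discount factor lies in a zero-dimensional set. Z-learning then has no discretization bias (Theorem 4.2 and Corollary 4.2.1).
- For every rational discount and integer rewards, we give an explicit $K$. We also determine the worst-case order of the number of bins needed to separate two pairs (Theorem 4.3).

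## 2 Related Work

### 2.1 Discretized returns

Bellemare et al. (2017) represent return distributions by a categorical projection onto a grid. Rowland et al. (2018) bound the resulting error in Cramér distance. Rowland et al. (2019) show that the projection moves a distribution by at most half the grid spacing in Wasserstein distance. Together with Proposition 4.1 of Liu et al. (2021), these are the closest earlier results, and all are additive. Bertrand et al. (2026) compute atom probabilities and approximate threshold probabilities of the return in a given Markov chain. We know of no earlier relative bound, and of no proof that a fixed grid is lossless.

### 2.2 Abstraction and finite tests

Classical abstractions preserve the model or the values (Givan et al., 2003; Li et al., 2006). Kastner et al. (2023) study models that preserve whole return distributions, and relax this requirement to finitely many statistics.

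Equality of the *output sequence* distributions of finite chains can be tested on short words (Blackwell & Koopmans, 1957; Paz, 1971). Kiefer et al. (2013) extend such tests to undiscounted accumulated rewards. Our Lemma B.1 adapts this dimension argument to a semilinear map, as is customary for difference equations.

The analytic proofs borrow three further ideas. Probabilities are allowed to be complex, as in Peres (1991). An analytic family is controlled by the ideal that it generates, which is Bautin's method as developed by Françoise & Yomdin (1997). Exceptional parameters are covered by sublevel sets of analytic functions, as in Hochman (2014).

## 3 Preliminary

We consider MDPs with a set $\mathcal X$ of $n\ge2$ state-action pairs and a discount factor $\gamma\in(0,1)$. Rewards lie in a finite set $\mathcal R\subset\mathbb R$ with at least two elements. After a translation, $\min\mathcal R=0$. Put $D=\max\mathcal R$ and $L=D/(1-\gamma)$. We take the range of returns to be $[R_{\min},R_{\max}]=[0,L]$.

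An MDP and a stationary policy $\pi$ determine matrices
$$P_r(x,x')=\Pr[r_t=r,\ x_{t+1}=x'\mid x_t=x],\qquad r\in\mathcal R.$$
A *model* is any tuple $\theta=(P_r)_{r\in\mathcal R}$ of nonnegative $n\times n$ matrices whose sum is stochastic. Models form a compact set $\Theta$. A statement about all models covers all dynamics and all stationary policies.

Let $\mu_x$ be the law of the return $Z^\pi(x)=\sum_{t\ge0}\gamma^tr_t$, and let $Q^\pi(x)$ be its mean. For a compactly supported signed measure $\nu$ of total mass zero, put
$$\|\nu\|=\int|\nu((t,\infty))|\,dt.$$
Then $W(x,y)=\|\mu_x-\mu_y\|$ is the 1-Wasserstein distance, and $|Q^\pi(x)-Q^\pi(y)|\le W(x,y)$.

Given $K$ and a shift $s\in\mathbb R$, let $h=L/K$. The bins are the intervals $(t,t+h]$ with $t$ in the grid $s+h\mathbb Z$. Exactly $K+1$ of them meet $[0,L]$, and $\mathbb Z^\pi(x)$ is the vector of their $\mu_x$-probabilities. The *standard bins* have $s=0$. They give the histogram of Liu et al. with one redundant coordinate, $\Pr[Z^\pi(x)=0]$.

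The map $\Pi_{K,s}$ moves the mass of each bin to its right endpoint, and we write $W_{K,s}(x,y)=\|\Pi_{K,s}(\mu_x-\mu_y)\|$. The categorical projection $\Pi^{\rm cat}_{K,s}$ instead splits each point mass between the two adjacent grid points so as to preserve its mean.

## 4 Methodology

We first bound the relative error of binning. We then treat the standard bins and draw the consequences for $Z^\pi$-irrelevance. Finally, we count bins for rational discount factors.

### 4.1 Relative error of binning

For a projection $\Pi$, let $\mathcal E(\Pi)\in[0,\infty]$ be the least constant such that
$$\big\|\Pi(\mu_x-\mu_y)-(\mu_x-\mu_y)\big\|\le\mathcal E(\Pi)\,\|\mu_x-\mu_y\|$$
for all models and all $x,y\in\mathcal X$. In particular, $\Pi$ preserves each distance $W(x,y)$ up to a factor $1\pm\mathcal E(\Pi)$.

**Theorem 4.1.** *Fix $\gamma$ and $\mathcal R$.*

*(a) There is a set $S\subset\mathbb R$ of Hausdorff dimension zero such that, for every $s\notin S$, every $n$ and every $\eta>0$,*
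$$\mathcal E(\Pi_{K,s})=O(K^{-1+\eta})\qquad\text{as }K\to\infty.$$

*(b) The same bound holds for $\mathcal E(\Pi^{\rm cat}_{K,s})$ at every $s$, with a constant independent of $s$.*

The proof is in Appendix A. It assumes no mixing, no lower bound on the probabilities and no smoothness of the return distributions. Section 5 shows that $S$ cannot be dropped and that the exponent $1$ cannot be raised.

### 4.2 Exact $Z^\pi$-irrelevance

The shift $s=0$ is itself exceptional, because the standard bins can greatly exaggerate a distance. For abstraction, however, we only need that they do not shrink distances.

**Theorem 4.2.** *Fix $\mathcal R$. There is a set $\Gamma\subset(0,1)$ of Hausdorff dimension zero with the following property. For every $\gamma\notin\Gamma$ and every $n$, there is a sequence $\varepsilon_K\to0$ such that*
$$W_{K,0}(x,y)\ge(1-\varepsilon_K)\,W(x,y)$$
*for all models and all $x,y\in\mathcal X$.*

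Call $K$ *exact* if, in every model, $\mathbb Z^\pi(x)=\mathbb Z^\pi(y)$ implies $\mu_x=\mu_y$. For an exact $K$ we have $N_{\pi,K}=N_{\pi,\infty}$ for all dynamics and policies, and every $Z^\pi$-irrelevance represents $Q^\pi$ with zero error.

Z-learning fits a predictor $f(x,x')=w(\phi(x),\phi(x'))$, where $\phi$ is the encoder. Its regression target is $f^*(x,x')=1-\mathbb Z^\pi(x)^\top\mathbb Z^\pi(x')$, the probability that two independent returns fall in different bins.

**Corollary 4.2.1.** *Suppose that $s\notin S$, or that $s=0$ and $\gamma\notin\Gamma$. There is $K_0=K_0(n,\gamma,\mathcal R,s)$ such that, for all $K\ge K_0$, all models and all $x,y$,*
$$|Q^\pi(x)-Q^\pi(y)|\le W(x,y)\le L\,\|\mathbb Z^\pi(x)-\mathbb Z^\pi(y)\|_1.\tag{1}$$
*Hence every $K\ge K_0$ is exact. Moreover, any predictor $f$ whose encoder satisfies $\phi(x)=\phi(y)$ obeys*
$$W(x,y)\le2L\sqrt{(K+1)\,\|f-f^*\|_\infty}.\tag{2}$$

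An additive analysis leaves an extra term of order $L/K$ in both bounds. By (2), the value error of Z-learning vanishes with its regression error while $K$ stays fixed.

### 4.3 The number of bins

The preceding constants are not explicit, and the proof does not tell us whether a given discount lies in $\Gamma$. For rational data, an algebraic argument gives an explicit exact $K$.

We use the standard bins. Let $K_{\rm sep}$ be the least $m$ such that, in every model, any $x,y$ with $\mu_x\ne\mu_y$ have different histograms for some $K\le m$. Every exact $K$ is at least $K_{\rm sep}$.

**Theorem 4.3.** *Let $\gamma=p/q$ in lowest terms and $\mathcal R\subset\mathbb Z$.*

*(a) Every multiple of $D(pq)^{n-1}$ is exact, and $K_{\rm sep}\le Dq^{n-1}$.*

*(b) If $\mathcal R=\{0,\dots,D\}$ with $D$ even and $D\ge2(q-1)$, then*
$$K_{\rm sep}\ge\frac{Dq^{n-1}}{2(q-p)}.$$

*(c) If $\gamma=1/2$ and $\mathcal R=\{0,\dots,D\}$, the least exact $K$ is $D\,2^{n-1}$.*

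The proof is in Appendix B. Rational rewards reduce to integer ones by scaling. For discounts of the form $1-1/q$, such as $0.9$ and $0.99$, the bounds on $K_{\rm sep}$ in (a) and (b) differ by a factor of two.

## 5 Examples

Three MDPs with a single action mark the limits of the results.

**The number of bins must be exponential.** Let $\Delta$ be the gap between the two largest rewards. Let $x$ be absorbing with reward $D$. Let $y$ start a path of $n-1$ states into $x$, on which the last reward is $D-\Delta$ and all others are $D$. The returns are $L$ and $L-\Delta\gamma^{n-2}$. They share a standard bin whenever $h>\Delta\gamma^{n-2}$, so
$$K_{\rm sep}\ge L\gamma^{2-n}/\Delta.\tag{3}$$
This many bins are needed even to represent $Q^\pi$ exactly. In particular, the constants in Section 4 must depend on $n$ and $\mathcal R$.

**The exponent is optimal.** Take deterministic returns $0$ and $D$. Their binned distance is an integer multiple of $h$, whereas $D/h=K(1-\gamma)$. Thus
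$$\mathcal E(\Pi_{K,s})\ge\frac{\operatorname{dist}(K(1-\gamma),\mathbb Z)}{K(1-\gamma)}.$$
The numerator does not tend to zero, so $\mathcal E(\Pi_{K,s})$ is not $o(1/K)$ for any $s$.

**Exceptional shifts exist.** Let $x$ be absorbing with reward $0$. Let $y$ pay $0$ and stay with probability $1-\delta$. Otherwise it moves to a third state, which pays $D$ and leads to $x$. For $\delta>0$ we have $Z^\pi(y)>0$ almost surely, so $W_{K,0}(x,y)\ge h$. But $W(x,y)\to0$ as $\delta\to0$. Hence $\mathcal E(\Pi_{K,0})=\infty$ for all $K$ when $n\ge3$.

## 6 Conclusion

We have shown that, with finitely many rewards, a fixed finite histogram can identify return distributions exactly across all dynamics and policies of a given size. For almost every position of the bins, it also preserves their distances up to a vanishing relative error. The number of bins is exponential in the worst case, so these results describe the abstraction and do not prescribe a practical $K$.

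Several questions remain. We do not know whether $\Gamma$ can be removed from the exactness statement. We have no explicit constants in Theorems 4.1 and 4.2. For $p>1$, the least exact $K$ is located only between the orders $q^n$ and $(pq)^n$. Finally, Theorem 4.1(b) concerns projections of the true return distributions, and does not cover the fixed point of the projected Bellman operator.

## A Relative Error

Since $\Theta$ is invariant under relabeling of $\mathcal X$, we may fix two distinct pairs $x,y$. For $\theta\in\Theta$, write
$$G(t,\theta)=\Pr[Z^\pi(x)>t]-\Pr[Z^\pi(y)>t],\qquad W(\theta)=\int|G(t,\theta)|\,dt.$$
A *cell* is an interval $[t,t+h)$ with $t$ in the grid. On this cell, $\Pi_{K,s}$ replaces $G$ by its value at $t$, and $\Pi^{\rm cat}_{K,s}$ replaces $G$ by its average.

The proof has three steps. We first view $t\mapsto G(t,\cdot)$ as a function into a Banach space of holomorphic functions, where an additive estimate implies a relative estimate for every model. We then prove the additive estimate away from a sparse set of thresholds. Last, we show that most grids avoid this set.

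Fix $\eta\in(0,1)$ and $1<\Lambda<\gamma^{-1/4}$, and put $\kappa=\Lambda^\eta$. Implied constants may depend on $n,\gamma,\mathcal R,\eta$ and $\Lambda$.

### A.1 From additive to relative bounds

Let $c$ be the row vector with entry $1$ at $x$, entry $-1$ at $y$ and zeros elsewhere. For a word $w=(r_0,\dots,r_k)\in\mathcal R^{k+1}$, define
$$a_w(\theta)=cP_{r_0}\cdots P_{r_k}\mathbf 1,\qquad v_w=\sum_{j<k}\gamma^jr_j,\qquad I_w=[v_w,\ v_w+\gamma^kr_k)\subset[0,L).$$
The partial sums of the return are nondecreasing. So the return exceeds $t\ge0$ if and only if they cross $t$ at some step, and that step is unique. For all $t\in\mathbb R$ and $\theta\in\Theta$, this gives
$$G(t,\theta)=\sum_{k\ge0}\ \sum_{w\in\mathcal R^{k+1}}a_w(\theta)\,\mathbb I[t\in I_w].\tag{4}$$

Let $\Omega$ be the set of tuples of *complex* matrices with $\max_z\sum_{r,z'}|P_r(z,z')|<\kappa$. It is a bounded open neighborhood of $\Theta$ in $\mathbb C^{|\mathcal R|n^2}$. Let $B$ be the space of integrable holomorphic functions on $\Omega$, where $\|f\|_B$ is the average of $|f|$ over $\Omega$. By the mean value property, convergence in this norm implies locally uniform convergence. Hence $B$ is a Banach space, and point evaluations are continuous on it.

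Each $a_w$ is a polynomial. Expanding the matrix products shows that $\sum_{w\in\mathcal R^{k+1}}|a_w|\le2\kappa^{k+1}$ on $\Omega$. Averaging, we get
$$\sum_{w\in\mathcal R^{k+1}}\|a_w\|_B\le2\kappa^{k+1}.\tag{5}$$
Define the $B$-valued step functions $g_k(t)=\sum_{w\in\mathcal R^{k+1}}a_w\,\mathbb I[t\in I_w]$. Then
$$\int\|g_k(t)\|_B\,dt\le2D\kappa^{k+1}\gamma^k=O(\Lambda^{-k}).\tag{6}$$
Thus $g=\sum_kg_k$ converges in $L^1(\mathbb R;B)$. We define $g(t)$ by this series wherever it converges absolutely. At such $t$, (4) gives $g(t)(\theta)=G(t,\theta)$ for all $\theta\in\Theta$.

Let $E\subset B$ be the closed linear span of the functions $f_J=\int_Jg(t)\,dt$, where $J$ ranges over bounded intervals.

We use Cartan's closure theorem (Gunning & Rossi, 1965, Section II.D) in the following form. *Let $\mathcal I$ be an ideal in the ring of holomorphic germs at $\theta_0\in\Omega$. If holomorphic functions on $\Omega$ have germs in $\mathcal I$ and converge locally uniformly to $f$, then the germ of $f$ lies in $\mathcal I$.*

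**Lemma A.1.** *There is a constant $C_0$ such that $|f(\theta)|\le C_0\|f\|_B\,W(\theta)$ for all $f\in E$ and $\theta\in\Theta$.*

*Proof.* On $\Theta$ we have $|f_J(\theta)|=|\int_JG(t,\theta)\,dt|\le W(\theta)$.

Fix $f\in E$ and $\theta_0\in\Theta$. Apply the closure theorem to the ideal generated by the germs of all $f_J$ at $\theta_0$. It shows that, near $\theta_0$, the function $f$ is a finite sum $\sum_i\chi_if_{J_i}$ with holomorphic coefficients $\chi_i$. So $|f|$ is at most a constant times $W$ on a neighborhood of $\theta_0$ in $\Theta$. By compactness, $|f|\le C_fW$ on all of $\Theta$ for some $C_f$.

This settles the points with $W(\theta)=0$. It also shows that the continuous functionals $f\mapsto f(\theta)/W(\theta)$, indexed by the $\theta\in\Theta$ with $W(\theta)>0$, are pointwise bounded on the Banach space $E$. The uniform boundedness principle gives $C_0$. ∎

### A.2 Heavy thresholds

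Define the set of thresholds that are *heavy at depth $k$* by
$$H_k=\Big\{t:\ \sum_{w\in\mathcal R^{k+1}}\|a_w\|_B\ \mathbb I\big[|t-v_w|\le D\gamma^{k/2}\big]>\Lambda^{-k}\Big\}.$$
Since $|I_w|\le D\gamma^{k/2}$, we have $\|g_k(t)\|_B\le\Lambda^{-k}$ for $t\notin H_k$.

**Lemma A.2.** *Suppose finitely many intervals of length at most $\ell$ carry nonnegative weights of total at most $M$. The points covered by total weight more than $u$ lie in at most $2M/u$ intervals of length $\ell$.*

*Proof.* Partition the line into half-open intervals of length $\ell$. Each weighted interval meets at most two parts. So at most $2M/u$ parts meet total weight more than $u$. ∎

By (5), $H_k$ is covered by $O(\Lambda^{2k})$ intervals of length $2D\gamma^{k/2}$. Since $\Lambda^2\gamma^{1/2}<1$, almost every $t$ lies in only finitely many $H_k$.

**Lemma A.3.** *If $t$ lies in only finitely many $H_k$, then $g(t)$ is defined and belongs to $E$.*

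*Proof.* The series converges absolutely because $\|g_k(t)\|_B\le\Lambda^{-k}$ for large $k$.

Let $\rho>0$. If $w\in\mathcal R^{k+1}$ has $|t-v_w|>D\gamma^{k/2}$ and $I_w$ meets $[t,t+\rho]$, then $\rho>D\gamma^{k/2}$, and so $|I_w|/\rho\le\gamma^{k/2}$. Whenever $t\notin H_k$, it follows that
$$\Big\|\frac1\rho\int_t^{t+\rho}g_k\Big\|_B\le\Lambda^{-k}+2\kappa^{k+1}\gamma^{k/2}.$$
This bound is summable in $k$ and independent of $\rho$. Each $g_k$ is a right-continuous step function, so its average tends to $g_k(t)$ as $\rho\downarrow0$. Dominated convergence gives $\rho^{-1}f_{[t,t+\rho]}\to g(t)$ in $B$. ∎

Call a grid point $t\in s+h\mathbb Z$ *regular* if $t\notin H_k$ for every $k$ with $\Lambda^k\ge K$.

**Lemma A.4.** *There is a constant $C$, independent of $K$, $s$ and $\theta\in\Theta$, such that*
$$\sum_{t\text{ regular}}\int_t^{t+h}|G(u,\theta)-G(t,\theta)|\,du\le CK^{-1+\eta}\,W(\theta).$$

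*Proof.* For regular $t$ and almost every $u$, Lemma A.3 gives $g(u)-g(t)\in E$. By Lemma A.1, the left side is at most $C_0W(\theta)\sum_ke_k$, where
$$e_k=\sum_{t\text{ regular}}\int_t^{t+h}\|g_k(u)-g_k(t)\|_B\,du.$$

First let $\Lambda^k<K$, so that $\kappa^k<K^\eta$. The indicator of $I_w$ is nonconstant on at most two cells, so (5) gives $e_k\le4h\kappa^{k+1}$. These terms sum to $O(K^{-1+\eta})$.

Now let $\Lambda^k\ge K$. At a regular point, $\|g_k(t)\|_B\le\Lambda^{-k}$. Moreover $g_k(t)=0$ unless $t$ is one of the $K$ grid points in $[0,L)$. With (6), we get
$$e_k\le L\Lambda^{-k}+\int\|g_k\|_B=O(\Lambda^{-k}).$$
These terms sum to $O(1/K)$. ∎

### A.3 Proof of Theorem 4.1

(a) The grids are unchanged when $s$ is replaced by $s+L$, so let $s\in[0,L]$. Let $S_k$ be the set of such $s$ for which $s+(L/K)\mathbb Z$ meets $H_k$ for some $K\le\Lambda^k$. Since $H_k\subset[-L,2L]$,
$$S_k\subset\bigcup_{K\le\Lambda^k}\ \bigcup_{|j|\le2K}\big(H_k-jL/K\big).$$
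So $S_k$ is covered by $O(\Lambda^{4k})$ intervals of length $2D\gamma^{k/2}$. The series $\sum_k\Lambda^{4k}\gamma^{\alpha k/2}$ converges for $\alpha>8\log\Lambda/\log(1/\gamma)$, and therefore
$$\dim_H\big(\limsup_kS_k\big)\le\frac{8\log\Lambda}{\log(1/\gamma)}.$$

Suppose $s\notin S_k$ for all $k\ge k_0$. Then every grid point is regular once $K\ge\Lambda^{k_0}$, and Lemma A.4 gives $\mathcal E(\Pi_{K,s})=O(K^{-1+\eta})$.

The set of shifts where this conclusion fails does not depend on $\Lambda$. Letting $\Lambda\downarrow1$ shows that it has dimension zero. Take $S$ to be the union of these sets over all $n$ and $\eta\in\{1/2,1/3,\dots\}$, extended periodically.

(b) Let a bar denote averaging over cells. The function $\bar g$ takes values in $E$, and so does $g$ almost everywhere. By Lemma A.1,
$$\mathcal E(\Pi^{\rm cat}_{K,s})\le C_0\sum_k\int\|\bar g_k-g_k\|_B.$$
The $k$-th integral is at most $4h\kappa^{k+1}$, as in Lemma A.4. It is also at most $2\int\|g_k\|_B=O(\Lambda^{-k})$. Using the first bound when $\Lambda^k<K$ and the second otherwise gives $O(K^{-1+\eta})$. ∎

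### A.4 Proof of Theorem 4.2

We now vary $\gamma$ in place of $s$. We need a standard sublevel estimate, whose proof we include.

**Lemma A.5.** *Let $b\in(0,1)$ and $\delta>0$. There are $m\ge1$ and $C$, depending only on $b,\delta,D$, with the following property. Let $\psi$ be a power series with coefficients of modulus at most $D$ and with $|\psi(0)|\ge\delta$. For every $u>0$, the set $\{z\in[0,b]:|\psi(z)|\le u\}$ is covered by $m$ intervals of length $Cu^{1/m}$.*

*Proof.* Choose $b<b_1<b_2<1$. On $|z|\le b_2$ we have $|\psi|\le M:=D/(1-b_2)$. By Jensen's formula, the number of zeros $z_i$ in $|z|<b_1$, counted with multiplicity, is at most some $m=m(b,\delta,D)\ge1$.

Divide $\psi$ by the Blaschke product of these zeros for the disc $|z|<b_1$. The quotient $\psi_1$ has no zeros there, and it satisfies $|\psi_1|\le M$ and $|\psi_1(0)|\ge\delta$. Harnack's inequality for $\log(M/|\psi_1|)$ gives $|\psi_1|\ge c_1$ on $|z|\le b$, where $c_1=c_1(b,\delta,D)>0$.

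Each Blaschke factor has modulus at least $|z-z_i|/2$. So $|\psi(z)|\ge c_1\prod_i(|z-z_i|/2)$ on $[0,b]$, and every factor in this product is at most $1$. If $u<c_1$, each point of the sublevel set is therefore within $2(u/c_1)^{1/m}$ of a zero. If $u\ge c_1$, one interval of length $(u/c_1)^{1/m}$ covers $[0,b]$. ∎

*Proof of Theorem 4.2.* Fix $n$ and rational numbers $b\in(0,1)$ and $\delta>0$. Take $\eta=1/2$ and $1<\Lambda<b^{-1/4}$. The preceding lemmas apply to every $\gamma\le b$, and the weights $\|a_w\|_B$ do not depend on $\gamma$. Put
$$T_\delta=\{\tau\in[0,1]:\operatorname{dist}(\tau D,\mathcal R)\ge\delta\}.$$

Let $\tau\in T_\delta$, $k\ge1$ and $w\in\mathcal R^{k+1}$. As a function of $\gamma$,
$$v_w-\tau L=\sum_{j<k}r_j\gamma^j-\tau D\sum_{j\ge0}\gamma^j$$
satisfies the hypotheses of Lemma A.5. Hence the $\gamma\le b$ with $|v_w-\tau L|\le D\gamma^{k/2}$ lie in $m$ intervals of length $\ell_k=C(Db^{k/2})^{1/m}$. Give each of these intervals the weight $\|a_w\|_B$. By (5) and Lemma A.2, the $\gamma\le b$ with $\tau L\in H_k$ lie in at most $4m\kappa^{k+1}\Lambda^k$ intervals of length $\ell_k$.

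Let $\Gamma_k$ be the union of these sets over the fractions $\tau=j/K\in T_\delta$ with $K\le\Lambda^k$. It is covered by $O(\Lambda^{4k})$ intervals of length $\ell_k$, so
$$\dim_H\big(\limsup_k\Gamma_k\big)\le\frac{8m\log\Lambda}{\log(1/b)}.$$
For $\gamma\le b$ outside this set and $K$ large, all points $jh$ with $j/K\in T_\delta$ are regular. Lemma A.4 then gives, uniformly in $\theta$,
$$\sum_{j:\,j/K\in T_\delta}\int_{jh}^{(j+1)h}|G(u,\theta)-G(jh,\theta)|\,du=O(K^{-1/2})\,W(\theta).\tag{7}$$
Neither $m$ nor the statement (7) depends on $\Lambda$. Letting $\Lambda\downarrow1$, we see that (7) fails only on a zero-dimensional set of $\gamma\le b$. Let $\Gamma$ be the countable union of these sets over $n$, $b$ and $\delta$.

Now fix $\gamma\notin\Gamma$ and $n$, so that (7) holds for every rational $\delta>0$. Let $V$ be the union of the cells $[jh,(j+1)h)\subset[0,L)$ with $j/K\notin T_\delta$. Its length is at most $|\mathcal R|L(2\delta/D+1/K)$.

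Construct $g$ and $C_0$ with one admissible $\Lambda$, chosen independently of $\delta$. Lemmas A.1 and A.3 give $\int_V|G(t,\theta)|\,dt\le C_0W(\theta)\int_V\|g\|_B$. Together with (7), this yields
$$W_{K,0}(x,y)=h\sum_j|G(jh,\theta)|\ge\Big(1-C_0\int_V\|g\|_B-O(K^{-1/2})\Big)W(\theta).$$
Let $K\to\infty$ and then $\delta\to0$. Since $\|g\|_B$ is integrable, the factor on the right approaches $1$. It does not depend on $\theta$, so the theorem follows. ∎

### A.5 Proof of Corollary 4.2.1

By Theorem 4.1 or 4.2, we have $W\le2W_{K,s}$ in every model once $K$ is large. At each grid point, $|G|\le\frac12\|\mathbb Z^\pi(x)-\mathbb Z^\pi(y)\|_1$. Only the $K$ grid points in $[0,L)$ contribute to $W_{K,s}$, each with weight $h$. This proves (1).

If $\phi(x)=\phi(y)$, then $f$ is constant on $\{x,y\}^2$. Therefore
$$\|\mathbb Z^\pi(x)-\mathbb Z^\pi(y)\|_2^2=f^*(x,y)+f^*(y,x)-f^*(x,x)-f^*(y,y)\le4\|f-f^*\|_\infty.$$
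Inequality (2) follows from (1) and the Cauchy–Schwarz inequality. ∎

## B The Number of Bins

For rational data, the histograms at $n$ suitable widths are consecutive Bellman iterates of a single tuple of distributions. We first show that agreement on $n$ consecutive iterates forces agreement on all of them.

### B.1 Agreement of Bellman iterates

For a tuple $\nu=(\nu_z)_{z\in\mathcal X}$ of compactly supported probability measures, let $(\mathcal T\nu)_z$ be the law of $r+\gamma Y$. Here $(r,z')$ has probability $P_r(z,z')$, and then $Y\sim\nu_{z'}$. We have $\mathcal T\mu=\mu$. Also $\mathcal T^k\nu\to\mu$ weakly, because $\nu$ enters only through a bounded term multiplied by $\gamma^k$.

**Lemma B.1.** *If $(\mathcal T^k\nu)_x=(\mathcal T^k\nu)_y$ for $k=0,\dots,n-1$, then $\mu_x=\mu_y$.*

*Proof.* Assume $x\ne y$, and let $c$ be as in Appendix A.1. Let $u(t)$ be the column of moment generating functions of $\nu$, and put $M(t)=\sum_re^{rt}P_r$. The corresponding column for $\mathcal T^k\nu$ is
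$$u_k(t)=M(t)M(\gamma t)\cdots M(\gamma^{k-1}t)\,u(\gamma^kt).$$

Work over the field of meromorphic functions on $\mathbb C$. For a row vector $\xi$, define $(\sigma\xi)(t)=\xi(t/\gamma)M(t/\gamma)$. Then
$$(\sigma^kc)(t)\,u(t)=c\,u_k(t/\gamma^k).$$
By hypothesis, the $n$ rows $c,\sigma c,\dots,\sigma^{n-1}c$ annihilate the nonzero column $u$. They lie in a space of dimension $n-1$, so one of them is a linear combination of its predecessors.

The map $\sigma$ is additive, and $\sigma(a\xi)=a(t/\gamma)\,\sigma\xi$ for every scalar function $a$. The span of those predecessors is therefore invariant under $\sigma$. It follows that $(\sigma^kc)u=0$ for all $k$. Thus $(\mathcal T^k\nu)_x=(\mathcal T^k\nu)_y$ for all $k$, and we pass to the limit. ∎

### B.2 Proof of Theorem 4.3

(a) Let $U_\ell$ be the pushforward under $z\mapsto\ell\lceil z/\ell\rceil$, applied to each coordinate of a tuple. If $\mathcal R\subset\gamma\ell\,\mathbb Z$, then every $r\in\mathcal R$ satisfies
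$$r+\gamma\ell\Big\lceil\frac z\ell\Big\rceil=\gamma\ell\Big\lceil\frac{r+\gamma z}{\gamma\ell}\Big\rceil.$$
In that case $\mathcal TU_\ell\,\mu=U_{\gamma\ell}\mathcal T\mu=U_{\gamma\ell}\,\mu$.

For $0\le k\le n-1$, put
$$h_k=p^{k+1-n}q^{1-k},\qquad K_k=Dp^{n-1-k}q^k.$$
For $k\ge1$ we have $h_k=\gamma h_{k-1}$, and $1/h_k$ is an integer, so $\mathcal R\subset h_k\mathbb Z$. By induction,
$$\mathcal T^kU_{h_0}\mu=U_{h_k}\mu\qquad(0\le k\le n-1).$$

Since $L=Dq/(q-p)$, we have $h_k=(q-p)L/K_k$. So the standard histogram with $K_k$ bins determines $U_{h_k}\mu_x$. If $x$ and $y$ have equal histograms for all of $K_0,\dots,K_{n-1}$, Lemma B.1 with $\nu=U_{h_0}\mu$ gives $\mu_x=\mu_y$.

Each $K_k$ is at most $Dq^{n-1}$, which bounds $K_{\rm sep}$. Each $K_k$ also divides $D(pq)^{n-1}$. The histogram for any multiple of this number therefore determines all $n$ histograms, so that multiple is exact.

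(b) We claim that every $v\in q^{1-m}\mathbb Z$ with $|v|\le q/2$ equals $\sum_{k<m}r_k\gamma^k$ for some integers $|r_k|\le q-1$.

For $m=1$, take $r_0=v$. For $m>1$, write $v=j/q^{m-1}$. Since $p$ and $q$ are coprime, there is an integer $r_0$ with $r_0q^{m-1}\equiv j\pmod p$ and $|v-r_0|\le p/2$. Then $|r_0|\le(p+q)/2<q$. The number $(v-r_0)/\gamma$ lies in $q^{2-m}\mathbb Z$ and has modulus at most $q/2$. The claim follows by induction.

Translate the rewards to $\{-D/2,\dots,D/2\}$. The bin boundaries become $-L/2+jL/K$, which are multiples of $L/(2K)$. Let $x$ be absorbing with reward $0$. By the claim with $m=n-1$, there is a path of $n-1$ states into $x$ whose first state $y$ has return $-q^{2-n}$.

The histograms of $x$ and $y$ differ only if some boundary lies in $[-q^{2-n},0)$. This requires $L/(2K)\le q^{2-n}$, that is,
$$K\ge\frac{Dq^{n-1}}{2(q-p)}.$$

(c) Part (a) shows that $D\,2^{n-1}$ is exact. Inequality (3), with $L=2D$ and $\Delta=1$, shows that no smaller $K$ is. ∎
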